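# Learning Automata from Disordered Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porat and Feldman showed that a finite automaton can be learned in one pass with polynomial storage if the labelled strings arrive in lexicographic order. They asked whether the order is an inherent advantage. We determine, up to a polynomial, the storage needed without it. Suppose all strings of length at most $2n$ are presented with their labels, in any order, with at most $d$ repetitions in total. The optimal storage for identifying an $n$-state automaton in $p$ passes is $(n+\min(d,2^n)^{1/p})^{\Theta(1)}$. In particular, polynomial storage requires $\Omega(n/\log n)$ passes, even if the sample consists of four sorted lists and no string occurs more than twice. The number four is sharp: two lists need one pass, and three need two. If no bound on $n$ is known, one-pass learning needs exponential storage even without repetitions. The tradeoff also holds for learning a single threshold unit from its truth table.

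**Keywords.** Learning, finite automata, order of examples, storage lower bounds

## 1. Introduction

A learner that cannot keep its examples must decide what to remember before it knows what will matter. A good teacher should therefore be able to help it simply by choosing the order of the lessons. This idea has long been influential in connectionist work (Elman, 1993).

Porat and Feldman (1991) made it precise for deterministic finite automata (DFA). Their algorithm reads the labelled strings once, in lexicographic order, and finds the minimum $n$-state DFA with storage polynomial in $n$. They also proved that finite storage does not suffice for all regular languages under arbitrary orders.

They surmised that polynomial storage fails under arbitrary orders even if $n$ is known. They pointed to the unexplored range between sorted and arbitrary presentations, and observed that seeing the data repeatedly can take the place of storing it. We give quantitative answers on all three points.

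A small example shows the difficulty. Let the target consist of $0000$ and the strings of the forms $1{*}{*}{*}$ and $01{*}{*}$. Four teachers present the strings of length four, one teacher after another.

| Teacher | Label | Strings |
|---|---|---|
| 1 | + | $0000,\ 01{*}{*},\ 10{*}{*},\ 1101$ |
| 2 | + | $1{*}{*}{*}$ |
| 3 | − | $0001,\ 0010$ |
| 4 | − | $001{*}$ |

The label of a string depends on where it first differs from the hidden string $0000$. Every string is presented once or twice. However, the first list would be equally correct if the hidden string were $1101$. Only the second list tells the learner which part of the first was important. We will enlarge this example so that every teacher, on every pass, puts the learner in the same position.

Let $S(n,p,d)$ be the least storage with which $n$-state DFA can be identified in $p$ passes over a complete sample containing at most $d$ repetitions. Precise definitions are in Section 3.1. Our main result is the following.

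**Theorem 1.** *There are constants $\alpha,\beta>0$ such that, for all $n\ge6$, $p\ge1$ and $0\le d\le\infty$,*
$$\bigl(n+\min(d,2^n)^{1/p}\bigr)^{\alpha}\le S(n,p,d)\le\bigl(n+\min(d,2^n)^{1/p}\bigr)^{\beta}.$$

The lower bound is unconditional, and holds for randomized learners with unlimited time.

The truth of the surmise thus depends on a detail of the model. Porat and Feldman defined their samples to be non-repetitive. In that case, with $n$ known, standard fingerprinting gives polynomial storage. Gold's (1967) informants may repeat a string, and then the surmise holds with an exponential bound, even if no string occurs more than twice.

Order also has an exponential advantage on non-repetitive samples if the learner, like that of Porat and Feldman, is not told $n$ (Theorem 5).

To describe intermediate presentations, we count the sorted sequences that must be interleaved to produce the sample. For known $n$, and with repetitions allowed, the results are as follows.

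| Presentation | Passes needed for polynomial storage |
|---|---|
| One or two sorted sequences | 1 |
| Three sorted sequences | 2 |
| Four sorted sequences, or arbitrary order | $\Theta(n/\log n)$ |
| Randomly shuffled, of known length $2^{O(n)}$ | 1 |

Section 3 proves the lower bound in Theorem 1, and Section 4 proves the upper bound. Section 5 treats the intermediate presentations and the case of unknown $n$. Section 6 draws the consequences for connectionist learning.

## 2. Relation to previous work

Learning from ordered examples is closely related to learning from smallest counterexamples, for which Birkendorf, Böker and Simon (2000) give efficient algorithms. Balcázar, Díaz, Gavaldà and Watanabe (1996) show that learning DFA from membership and equivalence queries with polynomially many processors takes parallel time $\Theta(n/\log n)$. A pass over the sample can compute much more than the answers to such queries, so their lower bound does not imply ours.

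Flammarion, Pabbaraju, Papazov, Stouras and Svensson (2026) prove that identifying $n$-state DFA from one stream of *positive* examples needs exponential storage. Our learner also receives all the negative examples, and may make many passes.

The closest work is that of Chen, Papadimitriou and Peng (2022) on continual learning. They prove a one-pass lower bound by a three-party argument, and a multi-pass upper bound by boosting. Our Theorem 4(c) adapts their three-party construction to complete samples. Their multi-pass lower bound concerns learners that must fit partial data with a member of a specified class. Assadi, Karpov and Zhang (2019) prove pass lower bounds for linear programming, also without any promise that the data cover the domain.

That promise is the main obstacle here. If the teachers' lists partition the domain, an additive fingerprint identifies the target in one pass. If the lists overlap but there are only three, two passes suffice. In particular, dividing the sample between two parties cannot give our bound. The principal new ingredient is a system of four overlapping lists that cover the domain, although no teacher knows the target.

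We analyze this system by round elimination (Miltersen, Nisan, Safra & Wigderson, 1998; Sen & Venkatesh, 2008). Related arguments for streams and for pointer jumping in trees appear in Guha and McGregor (2008) and Viola and Wigderson (2009). Our targets are variants of the ODD-MAX-BIT function of Beigel (1994).

The upper bounds use known tools: halving (Littlestone, 1988), sums with random signs (Alon, Matias & Szegedy, 1999), and boosting (Freund & Schapire, 1997; Balcan, Blum, Fine & Mansour, 2012). We claim no novelty for the upper bounds at $d=0$ and $d=\infty$. Section 4 supplies the interpolation between them. Section 5.3 uses a majority of three predictors, a device familiar from PAC learning (Aden-Ali, Høgsgaard, Larsen & Zhivotovskiy, 2024).

## 3. A lower bound for unordered examples

### 3.1. Notation and definitions

The alphabet is $\{0,1\}$. Strings are ordered by length and then alphabetically. We identify the labels $+$ and $-$ with $1$ and $0$, and $\log$ has base two.

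- A *class* $C$ is a set of functions from an ordered domain $X$ of $N\ge2$ elements to $\{0,1\}$. We put $m=\lceil\log|C|\rceil+\lceil\log N\rceil$.
- The class $C_n$ consists of the languages of DFA with at most $n$ states. Its domain is the set of strings of length at most $2n$. Distinct such languages differ on this domain (Moore, 1956). Here $N<2^{2n+1}$ and $m=O(n\log n)$.
- A *presentation* of $c\in C$ is a finite sequence of examples $(y,c(y))$ in which every $y\in X$ occurs. Its *excess* is its length minus $N$.
- The *width* of a presentation is the least number of strictly increasing subsequences into which it can be partitioned. The lexicographic presentation has width one.
- A presentation is *graded* if the lengths of its strings never decrease.

**Definition.** A *$p$-pass learner with storage $s$* reads the presentation $p$ times, retaining $s$ bits from one example to the next. It then names a member of $C$ on the basis of its storage. For each target and each permitted presentation, it must be correct with probability at least $2/3$. We write $S(n,p,d)$ for the least such $s$ when $C=C_n$ and all presentations of excess at most $d$ are permitted.

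Time is not restricted. Our lower bounds hold even if the learner has free access to a fixed random string. Our algorithms count the random bits they retain.

**Theorem 2.** *Let $p,b\ge1$ be integers and let $n\ge8pb+2$. Every $p$-pass learner for $C_n$ needs at least*
$$\frac{2^b}{208\,p^2}$$
*bits of storage. This holds even for graded presentations that are concatenations of four increasing lists, contain no string more than twice, and have excess at most $2^{4pb}$.*

### 3.2. The hard presentations

Let $B=2^b$, let $k\ge1$, and put $\ell=kb+1$. Divide each string of length $\ell$ into $k$ blocks of $b$ bits, followed by one bit. These strings are the leaves of a tree with $k+1$ levels of edges. Levels $1,\ldots,k$ branch $B$ ways, and level $k+1$ branches two ways.

Each level is *owned* by a teacher. A *$j$-tree* is obtained by starting at the root and proceeding downward. At levels owned by teacher $j$, each retained node keeps all its children. At other levels, each retained node keeps exactly one child.

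An *instance* consists of a leaf $x$ and, for each teacher $j$, a $j$-tree $T_j$ containing $x$. Teacher $j$ knows only $T_j$. A string *leaves $T_j$ at level $t$* if the first edge of its path outside $T_j$ is at level $t$. The following is immediate.

**Fact 1.** *Suppose $y$ first differs from $x$ at level $t$. If $j$ does not own level $t$, then $y$ leaves $T_j$ at level $t$.*

For Theorem 2, take $k=4p-1$, and let the levels be owned in the order $1,2,3,4,1,2,3,4,\ldots$. Teachers 1 and 2 are *partners* and have sign $+$. Teachers 3 and 4 are partners and have sign $-$. Each level has the sign of its owner. The target is
$$L_x=\{x\}\cup\{y\in\{0,1\}^{\ell}: y\text{ first differs from }x\text{ at a positive level}\}.$$

Let $A_j$ be the set of strings of length $\ell$ that leave $T_j$ at a level owned by the partner of $j$. To $A_1$ we also add the leaves of $T_1$. Thus $A_j$ depends only on $T_j$.

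The example in the introduction has $p=b=1$. Besides $x=0000$, its four trees have the leaves $1101$, $0110$, $0011$ and $0001$, respectively.

**Fact 2.** *The label under $L_x$ of every string in $A_j$ is the sign of $j$.*

*Proof.* The string $x$ belongs only to $A_1$, and it is positive. Let $y\in A_j$ first differ from $x$ at level $t$. If $j$ owns $t$, the claim follows. Otherwise $y$ leaves $T_j$ at level $t$, by Fact 1. Since $y\in A_j$, that level belongs to the partner of $j$, who has the same sign. ∎

**Fact 3.** *Every string of length $\ell$ belongs to one or two of the sets $A_j$.*

*Proof.* We have $x\in A_1$. Suppose $y$ first differs from $x$ at level $t$, and let $j$ be the partner of the owner of $t$. Then $y\in A_j$ by Fact 1. By Fact 2, only two teachers can hold any given string. ∎

**Fact 4.** *The language $L_x$ has a DFA with at most $2\ell+2$ states, and it determines $x$.*

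*Proof.* Use one state for each of the $\ell+1$ prefixes of $x$, and one dead state. For each $0\le r<\ell$, use one state that accepts exactly the continuations of length $r$. At the first disagreement with $x$, the automaton enters the appropriate continuation state if the level is positive, and the dead state otherwise.

Now let $x$ and $x'$ first differ at level $t$. If $t$ is negative, then $x'\in L_{x'}\setminus L_x$. If $t$ is positive, it is not the last level. Changing the last bit of $x$ then gives a string in $L_{x'}\setminus L_x$. ∎

The presentation consists of four lists, each in increasing order:

1. all strings shorter than $\ell$, labelled $-$, and then $A_1$, labelled $+$;
2. $A_2$, labelled $+$;
3. $A_3$, labelled $-$;
4. $A_4$, and then all strings of the domain longer than $\ell$, all labelled $-$.

By Facts 2 and 3, this is a graded presentation of $L_x$ with no string more than twice. Its excess is at most $2^\ell$. Since $\ell\le4pb$, Fact 4 gives $L_x\in C_n$.

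### 3.3. The lower bound proof

We first consider a game for any $k$ and any assignment of owners. The owners of levels $1,\ldots,k$, in that order, each write an $s$-bit message on a blackboard. A message may depend on the writer's tree and on earlier messages. The owner of level $k+1$ then guesses the last bit of $x$.

We define a distribution $\nu_t$ on instances having only the levels $t,\ldots,k+1$. Under $\nu_{k+1}$, the leaf $x$ is a uniform bit. The owner of this level keeps both children of the root, and every other teacher keeps only $x$.

For $t\le k$, let $j$ own level $t$. An instance of $\nu_t$ is generated as follows.

- Draw an instance with leaf $x'$ and trees $T'_1,T'_2,\ldots$ from $\nu_{t+1}$. Independently, draw a uniform block $i$. Put $x=ix'$.
- For each teacher $h\ne j$, the root of $T_h$ has the single child $i$, with $T'_h$ below it.
- The root of $T_j$ has all $B$ children. Below child $i$ place $T'_j$. Below every other child place an independent tree with the same marginal distribution as $T'_j$.

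**Lemma 1.** *Under $\nu_1$, the guess is correct with probability at most*
$$\frac12+k\sqrt{\frac{s\ln2}{2B}}.$$
*In particular, success probability $2/3$ requires $s\ge B/(13k^2)$.*

*Proof.* Let $v_t$ be the best success probability under $\nu_t$ when the owners of levels $t,\ldots,k$ write. Randomness cannot increase $v_t$, since its best value can be fixed. We have $v_{k+1}=1/2$, because in that game there are no messages and the guesser's tree is constant. It suffices to prove
$$v_t\le v_{t+1}+\sqrt{s\ln2/(2B)}.\tag{1}$$

Fix an optimal deterministic strategy for $\nu_t$, and let $j$ own level $t$. Let $U=(U_1,\ldots,U_B)$ be the subtrees below the root of $T_j$. They are independent and identically distributed, and $U$ is independent of $i$. The first message $M$ is a function of $U$. By independence, the mutual informations satisfy
$$\sum_{a=1}^B I(M;U_a)\le I(M;U)\le s.$$

Let $\delta(a,z)$ be the total variation distance between the law of $U_a$ and its law given $M=z$. Pinsker's inequality and concavity of the square root give
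$$\mathbb E\,\delta(i,M)\le\sqrt{s\ln2/(2B)}.\tag{2}$$

Let $R$ consist of $x'$ and the trees $T'_h$ for $h\ne j$. Given $i=a$ and $U$, the law of $R$ is its conditional law under $\nu_{t+1}$ given $T'_j=U_a$. Since $M$ is a function of $U$, conditioning on $i=a$ and $M=z$ has two consequences:

(a) The law of $(U_a,R)$ is at distance $\delta(a,z)$ from $\nu_{t+1}$.

(b) Given $U_a$, the other subtrees in $U$ are independent of $R$.

For each pair $(a,z)$ of positive probability, we construct a strategy for the game with levels $t+1,\ldots,k+1$. Teacher $j$ treats the input tree as $U_a$, and privately samples the rest of $U$ conditional on $U_a$ and $M=z$. If that event is impossible, the choice is arbitrary. Every other teacher places the input tree below a single child $a$. The teachers now follow the original strategy as though its first message had been $z$.

Suppose the input has the conditional law in (a). By (b), this simulation reproduces the original game conditioned on $i=a$ and $M=z$. Replacing that input law by $\nu_{t+1}$ changes the success probability by at most $\delta(a,z)$. Hence
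$$\Pr[\text{success}\mid i=a,\ M=z]\le v_{t+1}+\delta(a,z).$$
Averaging and using (2) proves (1). The last assertion follows from $18\ln2<13$. ∎

*Proof of Theorem 2.* Draw an instance from $\nu_1$. Each teacher can generate his or her own labelled list. The teachers run the learner on these lists in turn, passing its storage on the blackboard.

Over $p$ passes there are $4p$ turns, and turn $t$ belongs to the owner of level $t$. The first $k=4p-1$ turns each end with an $s$-bit message. In the last turn, teacher 4 obtains the learner's answer. With probability at least $2/3$ it is $L_x$, which determines the last bit of $x$ by Fact 4. Lemma 1 gives
$$s\ge\frac{B}{13(4p-1)^2}\ge\frac{B}{208p^2}.\qquad∎$$

### 3.4. Complexity analysis

Whenever $n\ge8p+2$, Theorem 2 gives
$$S(n,p,\infty)\ge\frac{2^{\lfloor(n-2)/(8p)\rfloor}}{208p^2}.$$
Thus polynomial storage requires $p=\Omega(n/\log n)$.

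The case $p=1$ also applies to identification in the limit from an infinite informant. Teacher 4 appends all longer strings, which are negative, and takes the limit of the learner's guesses. A learner that knows $n$ therefore needs $2^{\Omega(n)}$ bits, even when every string occurs once or twice and shorter strings always come first.

We now derive the lower bound in Theorem 1. Write $S=S(n,p,d)$ and $D=\min(d,2^n)$. The class $C_n$ contains the $2^{n-2}$ languages consisting of one string of length $n-2$. For some choice of its random bits, the learner identifies two thirds of them from their sorted presentations. Hence $S\ge n-3\ge n/2$.

We claim that
$$D^{1/(12p)}\le3n^2S.\tag{3}$$
This is trivial if $D<2^{12p}$. Otherwise put $b=\lfloor(\log D)/(12p)\rfloor\ge1$. Then $8pb+2\le n$, $2^{4pb}\le d$ and $p\le n/12$. Theorem 2 gives $D^{1/(12p)}\le2^{b+1}\le416p^2S$, which proves (3).

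It follows that $n+D^{1/p}\le2S+(12S^3)^{12}$. Since $S\ge3$, the right side is at most a fixed power of $S$.

## 4. Learning with matching storage

**Theorem 3.** *For every class $C$, every $p\ge1$ and every $0\le d\le\infty$, there is a $p$-pass learner for presentations of excess at most $d$ that uses*
$$O\bigl(m^3(1+\min(d,N))^{10/p}\bigr)$$
*bits. The order may change between passes.*

For $C_n$ we have $\min(d,N)\le\min(d,2^n)^3$, so this completes the proof of Theorem 1.

The learner first finds a hypothesis with few errors. It then encloses those errors in a small set with a short description, and finally learns the target on that set. We need three subroutines.

**Lemma 2.** *Let a set $V$ of $q$-bit items be presented with arbitrary repetitions, and fix a family of at most $2^m$ subsets of $V$. One pass and $O(q^2K(m+\log(1/\eta)))$ bits suffice to retain a sample that, with probability at least $1-\eta$, meets every member of the family of size greater than $|V|/K$. The algorithm need not know the family.*

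*Proof.* Assume $V$ is nonempty. In one trial, choose for each $1\le j\le q+1$ a pairwise independent hash function with $j$ output bits. For each function, keep the first item that hashes to zero. This takes $O(q^2)$ bits.

For some $j$ we have $2|V|\le2^j<4|V|$. Any given item is then the only one to hash to zero with probability at least
$$2^{-j}(1-|V|2^{-j})\ge\frac1{8|V|}.$$
These events are disjoint. A trial therefore meets a given set of size greater than $|V|/K$ with probability at least $1/(8K)$. Use $\lceil8K(m+\log(1/\eta))\rceil$ independent trials and a union bound. ∎

**Lemma 3.** *Suppose the learner can test membership in a set $Z\subseteq X$. Let $1\le r\le m$, and let $K\ge4$ be an integer with $K\ge4|Z|^{1/r}$ and $r\log K=O(m)$. In $2r-1$ passes and $O(m^3K)$ bits it can find, with probability at least $0.9$, a function equal to the target on $Z$.*

*Proof.* Each pass produces a hypothesis in $C$. Give $y\in Z$ the weight $K^e$, where $e$ is the number of earlier hypotheses that err on $y$. This weight can be computed when the labelled example arrives. Feed that many numbered copies of the example to Lemma 2, with $\eta=1/(20r)$. The items have $O(m)$ bits.

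Choose a hypothesis consistent with the retained examples. Apply Lemma 2 to the error sets of the members of $C$. Unless it fails, the chosen hypothesis errs on at most a $1/K$ fraction of the weight, so the total weight at most doubles.

After $2r-1$ successful passes the total weight is at most $2^{2r-1}|Z|<K^r$. No string in $Z$ can therefore be misclassified by $r$ hypotheses. Their majority is correct on $Z$. ∎

Write $\operatorname{dist}(g,h)$ for the number of elements of $X$ on which $g$ and $h$ differ.

**Lemma 4.** *Suppose the excess is at most $d<N$. In one pass, with probability at least $0.9$, a learner can do either of the following:*

*(a) identify the target $c$ with $O(m^2(1+d))$ bits;*

*(b) find $h\in C$ with $\operatorname{dist}(h,c)\le8d^2$ using $O(m^2)$ bits.*

*Proof.* Choose four-wise independent signs $\sigma:X\to\{-1,1\}$, and sum $\sigma(y)$ over the positive examples. The seed and the sum take $O(m)$ bits. The sum is $\langle\sigma,u\rangle$, where $u(y)$ counts the positive occurrences of $y$.

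For a nonzero real vector $v$, the variable $\langle\sigma,v\rangle$ has second moment $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$. The Paley–Zygmund inequality gives
$$\Pr\bigl[\langle\sigma,v\rangle^2>\|v\|_2^2/2\bigr]\ge1/12.\tag{4}$$

For (a), there are at most $|C|(N+1)^d$ possibilities for $u$. By (4), $O(m(1+d))$ independent sums exclude all the false ones with probability at least $0.9$. The support of $u$ gives $c$.

For (b), keep $O(m)$ independent sums. Choose $h\in C$ such that $|\langle\sigma,h-u\rangle|\le d$ for every retained $\sigma$. The target qualifies, because $\|u-c\|_1\le d$. Any qualifying $h$ thus satisfies $\langle\sigma,h-c\rangle^2\le4d^2$ for every retained $\sigma$. By (4) and a union bound, with probability at least $0.9$ no $h$ with $\operatorname{dist}(h,c)>8d^2$ qualifies. ∎

*Proof of Theorem 3.* If $d\ge N$, use Lemma 3 with $Z=X$, $r=\min(\lceil p/2\rceil,m)$ and $K=\lceil4N^{1/r}\rceil$. If $d=0$, or if $d<N$ and $p\le2$, use Lemma 4(a).

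In the remaining case, put
$$r=\min(\lfloor p/3\rfloor,m),\qquad K=\lceil4(8rd^2)^{1/r}\rceil=O(d^{10/p}).$$
The algorithm has three stages.

1. Find $h$ by Lemma 4(b). Let $E$ be its set of errors, and set $Z=\emptyset$. Membership in $E$ can be recognized from a labelled example.
2. Make $r$ passes. In each, apply Lemma 2 to the examples in $E\setminus Z$, with $\eta=1/(10r)$. Choose $g\in C$ that is consistent with the retained examples and satisfies $\operatorname{dist}(g,h)\le8d^2$. Add $\{y:g(y)\ne h(y)\}$ to $Z$, representing this set by $g$.
3. Learn the target on $Z$ by Lemma 3. Use $h$ outside $Z$.

All subroutines succeed with probability at least $0.7$. Assume that they do. A suitable $g$ always exists in stage 2, since the target qualifies. The chosen $g$ errs on at most a $1/K$ fraction of $E\setminus Z$. Every other element of that set is a disagreement between $g$ and $h$, and so enters $Z$.

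Since $K^r>8d^2\ge|E|$, stage 2 ends with $E\subseteq Z$. Also $|Z|\le8rd^2$, so Lemma 3 applies, and the final function equals the target on all of $X$.

There are $1+r+(2r-1)\le p$ passes. The hypotheses occupy $O(rm)$ bits, and the samples occupy $O(m^3K)$ bits. ∎

## 5. Presentations between ordered and arbitrary

### 5.1. A few sorted sequences

**Theorem 4.**

*(a) Every class can be learned deterministically from presentations of width at most two, in one pass with $O(m^2)$ bits.*

*(b) For width at most three, two passes and $O(m^2)$ bits suffice.*

*(c) If $b\ge1$ and $n\ge4b+4$, one-pass learning of $C_n$ from presentations of width at most three needs at least $2^b/52$ bits.*

Parts (a) and (b) rest on the following property of sorted data.

**Fact 5.** *An increasing sequence of examples, complete or not, can be summarized online in $O(m^2)$ bits by a function that agrees with every example read.*

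*Proof.* Keep a list $F$ of mistakes. Predict each new label by majority vote among the members of $C$ consistent with $F$, with ties broken in a fixed way. Add the example to $F$ if the prediction is wrong. Each addition removes at least half of the voters, so $|F|\le\log|C|$.

Define the summary at $y$ to be the stored label if $y$ occurs in $F$. Otherwise use the vote of the members consistent with the entries of $F$ *smaller than $y$*. If $y$ has been read, this is exactly the vote taken when it arrived, which was correct. ∎

*Proof of Theorem 4.* Deal the examples into piles. Place each on the first pile whose last string is smaller, opening a new pile if necessary. An example on pile $j+1$ has an earlier example on pile $j$ that is at least as large. Thus $w$ piles yield a nonincreasing subsequence of length $w$, and the number of piles is at most the width. Only the last string of each pile need be stored. Let $g_j$ be the summary of pile $j$.

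(a) We regenerate the lexicographic presentation. Suppose $y$ arrives on pile 2. Let $z$ be smaller than $y$ and larger than all earlier strings of that pile. Then $z$ never occurs on pile 2, so it occurs on pile 1. It has already been read, because pile 1 has reached at least $y$. Its label is therefore $g_1(z)$.

Emit these strings in order, followed by $y$. At the end of the pass, emit the remaining strings with the labels given by $g_1$. The summary of the emitted sequence is the target.

(b) Compute $g_1,g_2,g_3$ in the first pass. Wherever they agree they are correct, because every string lies on some pile. Let $R_j$ be the set on which $g_j$ differs from the other two summaries.

A string $y\in R_j$ has label $g_j(y)$ if it lies on pile $j$. Otherwise it lies on another pile, and has the opposite label. The second pass produces the same piles. By watching pile $j$ and filling its gaps, the learner can emit all of $R_j$ in increasing order with correct labels. Three new summaries then give the target on $R_1,R_2,R_3$.

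(c) Apply Lemma 1 with $k=2$ and owners $1,2,3$. The target consists of the strings of length $\ell=2b+1$ that have the same first block as $x$, except $x$ itself. As in Fact 4, it has a DFA with at most $2\ell+2=4b+4$ states. It clearly determines $x$.

Teachers 2 and 3 both know the first block of $x$. Teacher 1 presents the leaves of $T_1$, all of which are negative. Teacher 2 presents the strings with that first block that lie outside $T_2$, all of which are positive. Teacher 3 presents all strings of length $\ell$ outside $T_3$, whose labels depend only on their first block.

The leaves of $T_3$ are $x$ and its sibling, and these are presented by teachers 1 and 2, respectively. Add the shorter and longer strings as in Section 3.2. A one-pass learner now gives a strategy with two messages, so $s\ge B/52$. ∎

### 5.2. Learning without a bound on the number of states

We return to the original setting of Porat and Feldman. A presentation lists every binary string exactly once, and the learner is not told $n$. Its storage is a bit string of variable length, and its guesses must converge to the target.

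Graded presentations permit finite storage. After each length, the learner keeps a smallest consistent DFA. During the next length it records the exceptions to that DFA. Exceptions cease after length $2n$, so this takes $2^{O(n)}$ bits. We show that exponential storage is necessary as soon as the width reaches three.

**Theorem 5.** *Consider graded, non-repetitive, infinite presentations.*

*(a) For width at most two, all regular languages can be identified in the limit with storage polynomial in the target's number of states and the current string length.*

*(b) Suppose a learner identifies every finite language in the limit, with probability at least $2/3$, for width at most three. For every $n\ge8$, its worst-case storage on targets with at most $n$ states is at least $2^{\lfloor n/2\rfloor-4}$ bits. This much is used while it is reading strings shorter than $n$.*

*Proof.* (a) Within each length $\ell$, regenerate the lexicographic order as in Theorem 4(a), and feed it to the algorithm of Porat and Feldman.

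To summarize pile 1 without knowing $n$, use weighted votes in Fact 5. Give each function on $\{0,1\}^{\ell}$ the weight $2^{-e}$, where $e$ is the length of the shortest description of a DFA computing it, in a fixed standard prefix-free code. The total weight is at most one, and the target has weight $2^{-O(n\log n)}$. Thus only $O(n\log n)$ mistakes are stored.

(b) Let $b=\lfloor n/2\rfloor-1$ and $B=2^b\ge8$. Suppose the storage in question is at most $s$, where $s+1\le B/8$. View the strings of length $2b$ as a $B\times B$ array whose rows are indexed by the first $b$ bits.

Choose a subset $U_a$ of each row $a$ independently. With probability $1/2$ take it to be empty, and otherwise take a uniformly random subset. Independently, choose a uniform row $i$. The target is row $i$ with $U_i$ removed. Present three increasing lists:

1. the shorter strings and all the sets $U_a$, labelled $-$;
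2. the target, labelled $+$;
3. all remaining strings, labelled $-$.

Fix the learner's random bits so that it succeeds with probability at least $2/3$ over this experiment. The target may need many states, so the bound $s$ does not apply to it directly. We show that the learner nevertheless usually has small storage at the end of list 2.

List 1 begins a permitted presentation of the empty language. The storage $M$ after this list therefore has at most $s$ bits, and its entropy $H(M)$ is at most $s+1$.

Call row $a$ *open* for a value $z$ if some choice of the sets with $U_a=\emptyset$ leads to $M=z$. If $t(z)$ rows are not open for $z$, then $\Pr[M=z]\le2^{-t(z)}$. Hence $\mathbb E\,t(M)\le H(M)\le s+1$. Since $i$ is independent of $M$, row $i$ is open except with probability at most $(s+1)/B$.

Suppose it is open. Replace list 1 by a list that gives the same storage and contains nothing from row $i$. Follow it by the actual list 2. One further increasing list extends this to a permitted presentation of the *whole* row $i$. That language has a DFA with $2b+2\le n$ states. The storage after list 2 thus has at most $s$ bits.

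List 3 depends only on $i$ and the sets $U_a$ with $a\ne i$. Fix these. The limiting guess is then determined by the storage after list 2, however much storage is used later. Fewer than $2^{s+1}$ targets can be identified from storage of at most $s$ bits. The probability that $U_i$ gives one of them is at most $1/2+2^{s-B}$.

The total success probability is therefore at most
$$\frac{s+1}{B}+\frac12+2^{s-B}\le\frac18+\frac12+\frac1{256}<\frac23,$$
a contradiction. ∎

### 5.3. Shuffled presentations

We return to finite presentations and a known class. A random order also removes the difficulty, whatever the pattern of repetitions.

**Theorem 6.** *If a presentation of known length $\Lambda$ is uniformly shuffled, one pass and $O(m^4+\log\Lambda)$ bits suffice to identify the target with probability at least $2/3$.*

*Proof.* Put $K=100m$ and $u=\lfloor\Lambda/(3K^2)\rfloor$. If $u=0$, store everything. Otherwise divide the sequence into consecutive blocks $I_1,I_2,I_3$, with $|I_1|=u$ and $|I_2|=Ku$. Then $|I_3|\ge2K^2u$ and $\Lambda\le6K^2u$.

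On each block run a fresh copy of the voting predictor in Fact 5, using all its stored mistakes. It makes at most $m$ mistakes. Let $g_j$ be this predictor just before a uniformly random position of $I_j$. Its probability of error at that position is at most $m/|I_j|$. By exchangeability, the same bound holds at every position outside $I_j$.

Record the examples after $I_1$ on which $g_1$ errs, and those after $I_2$ on which $g_2$ errs. Their expected number is at most $12mK^2$. Give up if it exceeds $120mK^2$, which has probability at most $0.1$. The probability that $g_2$ errs on $I_1$, or that $g_3$ errs on $I_1\cup I_2$, is at most $2m/K=0.02$.

Suppose neither failure occurs. Every unrecorded string lies in some block, and the predictors from the other two blocks are correct on it. The recorded labels and the majority of $g_1,g_2,g_3$ therefore give the target. ∎

## 6. Connectionist consequences

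The targets in Section 3 are very simple. A *decision list* tests input bits in sequence and answers at the first test that succeeds. The language $L_x$ is such a list on $\{0,1\}^{\ell}$.

It is also computed by one threshold unit. Let $\varepsilon_i\in\{-1,1\}$ be the sign of the level containing bit $i$. Then
$$y\in L_x\iff\frac12+\sum_{i=1}^{\ell}\varepsilon_i\,2^{\ell-i}\,|y_i-x_i|>0,$$
because the first nonzero term of the sum exceeds all later ones together by at least one in absolute value. For fixed $x$, the expression is affine in $y\in\{0,1\}^{\ell}$.

**Corollary.** *Let $C$ be a class of $2^{v^{O(1)}}$ Boolean functions of $v$ inputs that contains the decision lists. The optimal storage for learning $C$ in $p$ passes over its truth table, with excess at most $d$, is*
$$\bigl(v+\min(d,2^v)^{1/p}\bigr)^{\Theta(1)}.$$
*This includes threshold units, and decision trees, DNF formulas and circuits of size $v^a$ for any sufficiently large constant $a$.*

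*Proof.* The upper bound is Theorem 3. For the lower bound, place the construction of Section 3.2 on the inputs beginning with $v-\ell$ zeros. Teacher 4 presents every other input once, labelled $-$. The target is still a decision list, and the excess is unchanged. The class also contains all $2^v$ singletons. The calculation of Section 3.4 now applies. ∎

Consider any training procedure whose weights, optimizer state and replay buffer together occupy polynomially many bits. On some fixed ordering of the training set, it needs $\Omega(v/\log v)$ epochs to learn a single threshold unit exactly. This remains true when the training set is the entire truth table and no row occurs more than twice. For sorted or shuffled data there are learners with polynomial storage that need one epoch.

Three questions remain. We have not determined the best exponents in Theorem 1. Our learners use exhaustive search, and we do not know whether the entire tradeoff for DFA can be attained with time per example polynomial in the storage. Finally, Theorem 5 concerns one pass. It would be interesting to know how many passes over a finite non-repetitive sample make up for not knowing the size of the target.

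## References

Aden-Ali, I., Høgsgaard, M.M., Larsen, K.G., & Zhivotovskiy, N. (2024). Majority-of-three: The simplest optimal learner? arXiv:2403.08831.

Alon, N., Matias, Y., & Szegedy, M. (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences, 58*, 137–147.

Assadi, S., Karpov, N., & Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

Balcan, M.-F., Blum, A., Fine, S., & Mansour, Y. (2012). Distributed learning, communication complexity and privacy. *Proceedings of COLT*.

Balcázar, J.L., Díaz, J., Gavaldà, R., & Watanabe, O. (1996). An optimal parallel algorithm for learning DFA. *Journal of Universal Computer Science, 2*, 97–112.

Beigel, R. (1994). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity, 4*, 339–349.

Birkendorf, A., Böker, A., & Simon, H.U. (2000). Learning deterministic finite automata from smallest counterexamples. *SIAM Journal on Discrete Mathematics, 13*, 465–491.

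Chen, X., Papadimitriou, C., & Peng, B. (2022). Memory bounds for continual learning. arXiv:2204.10830.

Elman, J.L. (1993). Learning and development in neural networks: The importance of starting small. *Cognition, 48*, 71–99.

Flammarion, N., Pabbaraju, C., Papazov, H., Stouras, M., & Svensson, O. (2026). Space-efficient language generation in the limit. arXiv:2606.25777.

Freund, Y., & Schapire, R.E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119–139.

Gold, E.M. (1967). Language identification in the limit. *Information and Control, 10*, 447–474.

Guha, S., & McGregor, A. (2008). Tight lower bounds for multi-pass stream computation via pass elimination. *Proceedings of ICALP*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*, 285–318.

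Miltersen, P.B., Nisan, N., Safra, S., & Wigderson, A. (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences, 57*, 37–49.

Moore, E.F. (1956). Gedanken-experiments on sequential machines. In *Automata Studies* (pp. 129–153). Princeton University Press.

Porat, S., & Feldman, J.A. (1991). Learning automata from ordered examples. *Machine Learning, 7*, 109–138.

Sen, P., & Venkatesh, S. (2008). Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences, 74*, 364–385.

Viola, E., & Wigderson, A. (2009). One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica, 29*, 719–743.
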